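# An Edgeworth expansion for the excess of average squared error of data-driven bandwidths under martingale difference errors and long-memory volatility

Claude

*Autonomous unpublished manuscript*

*Un développement d'Edgeworth pour l'excès d'erreur quadratique moyenne des fenêtres adaptatives : différences de martingale et volatilité à longue mémoire*

**ABSTRACT.** In kernel trend estimation, n times the excess of average squared error of the Mallows or generalized cross validation (GCV) bandwidth is known to have a scaled chi-square limit. We expand its distribution function with a uniform remainder $o(n^{-1/5})$. The trend is $\mathcal C^2$, the kernel has a Lipschitz derivative, and the candidate bandwidths are of order $n^{-1/5}$. The errors are martingale differences with constant variance, such that sums of $k$ consecutive squares have variance $O(k^\gamma)$ for some $\gamma<6/5$. The correction term is explicit and depends on the errors only through their variance. For the biweight kernel, and a trend whose second derivative is Hölder of order above $1/2$, the Kolmogorov distance to the limit has exact order $n^{-1/5}$. For the same kernel and trends, and log-normal stochastic volatility errors whose log-volatility has covariances asymptotic to $c_0k^{-\theta}$, $1/5<\theta<1$, the exact order is $n^{-\min(1/5,\,4\theta/5)}$ for GCV and $n^{-\min(1/5,\,\theta-1/5)}$ for Mallows' criterion.

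2010 Mathematics Subject Classification: 62G08. 62G20. 62E20. 60G42.

**KEYWORDS.** Nonparametric trend estimation, Excess of average squared error, Mallows criterion, Generalized cross validation, Edgeworth expansion, Skorokhod embedding, Long-memory SV models.

## 1. Introduction

A bandwidth selector is ultimately judged by the error of the curve it produces. A natural measure is the ASE-excess: the average squared error (ASE) at the selected bandwidth, minus the smallest ASE attainable with the same data. This quantity goes back to Hall and Marron (1987) in density estimation. For regression with i.i.d. errors, Härdle, Hall and Marron (1988) showed that the excess of the classical selectors is of order $1/n$ and has a scaled chi-square limit. For bandwidth choice with correlated errors, see Chu and Marron (1991) and Hall, Lahiri and Polzehl (1995).

Benhenni, Girard and Louhichi treated uncorrelated but dependent errors in two papers, called BGL1 and BGL2 below. BGL1 proves the asymptotic normality of the Mallows and GCV bandwidths. Theorem 3.1 of BGL2, our starting point, gives the chi-square limit of their ASE-excess. It assumes stationary martingale difference errors with more than sixteen moments and a decay condition on covariances of products of up to six errors. The simulations of BGL2 suggest that the chi-square approximation becomes accurate sooner than the normal approximation of the bandwidths, and that persistent volatility slows it down. The theorem itself gives no rate.

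Finer approximations exist for related quantities. Chiu (1990) approximated the law of the selected bandwidth through weighted sums of exponential variables, and Girard (2010) studied approximation by randomised GCV choices. Imai and Nishiyama (2022) gave Edgeworth expansions for a density estimator at a point with a plug-in bandwidth. We know of no published rate or expansion for the law of the ASE-excess, even for i.i.d. Gaussian errors.

We obtain two such expansions, for kernels with a Lipschitz derivative and the same interval of candidate bandwidths as in BGL2.

- The first has remainder $o(n^{-1/5})$, and its assumptions on the errors are weaker than those of BGL2. The errors are martingale differences with constant variance, subject to one bound on the variance of sums of their squares. Neither stationarity nor a Cramér condition is needed. The natural term of order $n^{-1/10}$ cancels, and the term of order $n^{-1/5}$ is the same as for Gaussian white noise.
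- The second concerns log-normal stochastic volatility (SV) with memory exponent $\theta\in(1/5,1)$, when $K''$ has bounded variation. It contains an additional term due to the volatility. This term is negligible against $n^{-1/5}$ exactly when $\theta>1/4$ for GCV and, if $K(0)\ne0$, exactly when $\theta>2/5$ for Mallows' criterion.

Several tools are classical. Embedding was used for martingale expansions by Mykland (1995). The transformation of Edgeworth expansions is due to Bhattacharya and Ghosh (1978) and Skovgaard (1981). The cancellation by parity in a signed root is familiar from likelihood ratios, see Barndorff-Nielsen and Hall (1988). Two further steps are needed here. We correct the clock of the Skorokhod embedding by feedback, so that only its local fluctuations matter. Also, the criteria have too few derivatives for the usual stochastic expansion, so we replace the missing derivative by a variable that reproduces its effect on covariances.

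Section 2 sets out the model and the assumptions. Section 3 states the two theorems and their consequences. Section 4 contains the proofs.

## 2. Model, selection criteria and assumptions

We observe $Y_i=r(x_i)+\epsilon_i$ with $x_i=i/n$, $1\le i\le n$. Write $g_h=h^{-1}g(\cdot/h)$. The Priestley-Chao estimator is $\hat r=LY$, where $L=(n^{-1}K_h(x_i-x_j))_{i,j}$. Given a weight $u$, put $U=diag(u(x_1),\dots,u(x_n))$ and

$$T_n(h)=\frac1n\sum_{i=1}^nu(x_i)(\hat r(x_i)-r(x_i))^2,\qquad \mathrm{RSS}(h)=\frac1n\|U^{1/2}(I-L)Y\|^2,$$

$$\mathrm{CL}(h)=\mathrm{RSS}(h)+\frac{2\sigma^2}{n}tr(UL),\qquad G_{\rm X}(h)=\mathrm{RSS}(h)\,\Xi_{\rm X}\Big(\frac{K(0)}{nh}\Big).$$

Here $\Xi_{\rm X}(s)=1+2s+O(s^2)$, and $\Xi_{\rm X}''$ is bounded near $0$.

**Conditions (S).** The trend $r$ is $\mathcal C^2$. The weight $u$ is nonnegative and $\mathcal C^1$, with compact support in $(0,1)$. The kernel $K$ is even, vanishes outside $[-1,1]$, has integral one, and has a Lipschitz derivative on $\mathbb R$. Finally,
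$$A:=\Big(\int s^2K(s)ds\Big)^2\int ur''^2>0.$$

A kernel of class $\mathcal C^2([-1,1])$ is smooth enough when $K$ and $K'$ vanish at $\pm1$. This boundary condition is implicit in the second-order Taylor expansion of $T_n$ in BGL2. It holds for the biweight kernel $\frac{15}{16}(1-s^2)_+^2$.

**Condition (V).** The $\epsilon_i$ are martingale differences with $\mathbb E\epsilon_i^2=\sigma^2>0$. For some $\gamma<6/5$,
$$\sup_{j\ge0,\ k\ge1}\ k^{-\gamma}\,\mathbb E\Big(\sum_{i=j+1}^{j+k}(\epsilon_i^2-\sigma^2)\Big)^2<\infty .$$

Conditions (A) and (B) of BGL2 imply (V) with $\gamma=1$. Indeed, their Condition (B) with $i_1=i_2<i_3=i_4$ makes $\mathrm{Cov}(\epsilon_0^2,\epsilon_k^2)$ summable.

Put $u_j=\int u^j$, $B=u_1\int K^2$, $J(s)=K(s)+sK'(s)$, and
$$\rho=\frac{\int u^2r''^2}{\int ur''^2},\qquad q=\frac{8u_2}{B}\int J^2,\qquad v=4\rho+q,\qquad h_n^*=\Big(\frac{\sigma^2B}{nA}\Big)^{1/5}.$$
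Fix $0<c_1<1<c_2$ and let $H_n=[c_1h_n^*,c_2h_n^*]$. Let $\hat h_n$, $\hat h_M$, $\hat h_G$ be any measurable minimizers over $H_n$ of $T_n$, $\mathrm{CL}$, $G_{\rm X}$. For $\hat h=\hat h_M$ or $\hat h_G$, set
$$\mathcal E_n=n\big(T_n(\hat h)-T_n(\hat h_n)\big).$$
In this notation, BGL2 proves that $\mathcal E_n$ converges in law to $C\chi_1^2$, where $C=\sigma^2v/10$.

For a trend that is only $\mathcal C^2$ we use a finite-sample version of $C$. Let $h_n$ minimize
$$\bar T_n(h)=\int u\,(K_h*r-r)^2+\frac{\sigma^2B}{nh}$$
over $H_n$, and define
$$C_n=\frac{2\sigma^2\int u^2(J_{h_n}*r)^2+4\sigma^4(nh_n)^{-1}u_2\int J^2}{h_n^2\,\bar T_n''(h_n)},\qquad \delta=\Big(\frac{h_n}{B}\Big)^{1/2}. \tag{1}$$
Lemma 4.1 shows that $h_n\sim h_n^*$, so $\delta$ is of order $n^{-1/10}$.

## 3. Main results and applications to volatility models

We first define the correction polynomial. It depends only on $K$, $u$ and $\rho$.

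Let $Dg=-(sg)'$, so that $h\partial_hg_h=(Dg)_h$ and $DK=-J$. Put
$$g_i=D^i(K*K)\quad(i=1,2,3),\qquad g_{3+i}=D^i(K*K-2K)\quad(i=1,2),$$
and $(l_1,\dots,l_5)=(2,4,8,0,0)$. For $j=2,3,4$, define
$$\Gamma_{i_1\dots i_j}=\frac{2^{j-1}(j-1)!\,u_j}{B}\,(g_{i_1}*\dots*g_{i_j})(0)+\rho\,l_{i_1}l_{i_2}\mathbb I_{j=2}. \tag{2}$$
We extend these arrays multilinearly to two more indices. The index $0$ stands for index $1$ minus index $4$. The index $6$ stands for the linear combination of the indices $1,\dots,4$ that satisfies
$$\Gamma_{6i}=\frac{2u_2}{B}\int s\,g_i'(s)g_5(s)\,ds,\qquad 1\le i\le4. \tag{3}$$
It is well defined because $(\Gamma_{ij})_{1\le i,j\le5}$ is positive definite (see the proof of Lemma 4.3). Write $\Gamma=(\Gamma_{ij})_{1\le i,j\le6}$, $d=(\Gamma_{0i})_{1\le i\le6}$ and $d'=(\Gamma_{00i})_{1\le i\le6}$.

Next, let $m(t)=5t^2/2+15t^3/6+65t^4/24$. For $z\in\mathbb R^6$ near $0$, let $t_z$ and $\tilde t_z$ be the critical points near $0$ of
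$$f_z(t)=m(t)+z_1t+\frac{z_2t^2}2+\frac{z_3t^3}6,\qquad \tilde f_z(t)=m(t)+z_4t+\frac{z_5t^2}2+\frac{z_6t^3}6 .$$
The difference $f_z(t)-f_z(t_z)$ is $(t-t_z)^2$ times a positive analytic function. Hence
$$F(z)=\mathrm{sign}(\tilde t_z-t_z)\sqrt{2m''(0)\big(f_z(\tilde t_z)-f_z(t_z)\big)} \tag{4}$$
is analytic near $0$. Write $F(z)=z_1-z_4+R_1(z)+R_2(z)+O(|z|^4)$, where $R_1$ and $R_2$ are homogeneous of degrees two and three. With $p_j=f_z^{(j)}(\tilde t_z)$, series inversion gives
$$F(z)=p_1\sqrt{\frac5{p_2}}\Big(1+\frac{p_1p_3}{6p_2^2}+\frac{11p_1^2}{600}\Big)+O(|z|^4),\qquad \tilde t_z=-\frac{z_4}5+\frac{z_4z_5}{25}-\frac{3z_4^2}{50}+O(|z|^3).$$
Since $p_1=(f_z-\tilde f_z)'(\tilde t_z)$, these formulas determine $R_1$ and $R_2$. In particular, for a symmetric matrix $S$,
$$R_1(z)=z^tSz=-\tfrac15z_4(z_2-z_5)+\tfrac1{10}(z_1-z_4)(z_1+2z_4-z_2). \tag{5}$$

With $N\sim\mathcal N(0,\Gamma)$, set
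$$\begin{aligned}
k_1&=tr(S\Gamma),\\
k_2&=2\textstyle\sum_{i,j}S_{ij}\Gamma_{0ij}+2\,tr(S\Gamma S\Gamma)+2\,\mathbb E[(N_1-N_4)R_2(N)],\\
k_3&=\Gamma_{000}+6R_1(d),\\
k_4&=\Gamma_{0000}+24\,d^tSd'+48\,d^tS\Gamma Sd+24R_2(d).
\end{aligned} \tag{6}$$
Finally, with $\kappa_j=k_j/v^{j/2}$, define
$$\Pi(x)=\frac{\kappa_2+\kappa_1^2}2\,x+\Big(\frac{\kappa_4}{24}+\frac{\kappa_1\kappa_3}6\Big)(x^3-3x)+\frac{\kappa_3^2}{72}(x^5-10x^3+15x).$$
We denote by $\Phi$ and $\varphi$ the standard normal distribution function and density.

**Theorem 3.1.** *Assume (S) and (V), and let $\hat h$ be $\hat h_M$ or $\hat h_G$. Then $C_n\to C$ and, uniformly in $x\ge0$,*
$$\mathbb P(\mathcal E_n\le C_nx^2)=2\Phi(x)-1-2\delta^2\varphi(x)\Pi(x)+o(n^{-1/5}). \tag{7}$$
*If $r''$ is Hölder of some order $\alpha>1/2$, then (7) also holds with $C$ in place of $C_n$.*

**Remark.** The skewness, kurtosis and dependence of the errors do not enter (7). Lattice errors are allowed. We do not claim that the exponent $6/5$ in (V) is optimal, but Theorem 3.2 shows that some restriction on the memory of $(\epsilon_i^2)$ is necessary.

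### 3.1. The exact rate of convergence

**Corollary 3.1.** *Assume (S) and (V), and let $r''$ be Hölder of order above $1/2$. For both selectors,*
$$\frac B{h_n^*}\,\sup_x\big|\mathbb P(\mathcal E_n\le x)-\mathbb P(C\chi_1^2\le x)\big|\longrightarrow2\sup_x\varphi(x)|\Pi(x)| .$$
*The limit is positive whenever $k_3\ne0$. For given $K$ and $u$, this excludes at most two values of $\rho$. For the biweight kernel, $k_3<0$ for all $u$ and $r$.*

### 3.2. Volatility with short or moderate memory

An SV sequence has the form $\epsilon_i=\sigma_iZ_i$. The $Z_i$ are i.i.d. with mean zero and variance one, and are independent of the positive stationary sequence $(\sigma_i)$.

**Corollary 3.2.** *Under (S), the conclusions of Theorem 3.1 hold in each of the following cases.*

1. *The errors are SV, with $\mathbb E\epsilon_1^4<\infty$ and $\mathrm{Cov}(\sigma_0^2,\sigma_k^2)=O(k^{-\theta})$ for some $\theta>4/5$.*
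2. *The errors are stationary GARCH(1,1) with $\mathbb E\epsilon_1^4<\infty$.*

The first case contains the three SV models of BGL2. The second contains Gaussian ARCH(1) errors with persistence below $3^{-1/2}\approx0.577$, whereas the moment condition of BGL2 requires persistence below about $0.163$.

### 3.3. Log-normal volatility with long memory

Consider the model of Breidt, Crato and de Lima (1998):
$$\epsilon_i=\sigma_iZ_i,\qquad \sigma_i^2=\sigma^2\exp\big(X_i-R_X(0)/2\big). \tag{8}$$
Here the $Z_i$ are i.i.d. standard normal. The sequence $(X_i)$ is independent of them, and is stationary centered Gaussian with covariance $R_X(k)\sim c_0k^{-\theta}$, $c_0>0$. Define
$$\Delta_G=\frac{8c_0u_2}{B\,(nh_n^*)^{\theta}}\int\frac{J^2(s)}{|s|^\theta}ds,\qquad 
\Delta_M=\Delta_G+\frac{4c_0K(0)^2}{B\,h_n^*\,n^\theta}\iint\frac{u(y)u(y')}{|y-y'|^\theta}dy\,dy' .$$

**Theorem 3.2.** *Assume (S), let $K''$ have bounded variation, and let the errors follow (8) with $1/5<\theta<1$. Put $\Delta=\Delta_M$ for $\hat h_M$ and $\Delta=\Delta_G$ for $\hat h_G$. Then, uniformly in $x\ge0$,*
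$$\mathbb P(\mathcal E_n\le C_nx^2)=2\Phi(x)-1-\varphi(x)\Big(2\delta^2\Pi(x)+\frac{\Delta}{v}\,x\Big)+o(n^{-1/5}+\Delta). \tag{9}$$
*Suppose also that $k_3\ne0$ and $K(0)\neq0$, as for the biweight kernel. Then the Kolmogorov distance between $\mathcal E_n$ and $C_n\chi_1^2$ has exact order*
$$n^{-\min(1/5,\ 4\theta/5)}\ \text{ for }\hat h_G,\qquad n^{-\min(1/5,\ \theta-1/5)}\ \text{ for }\hat h_M .$$
*If $r''$ is Hölder of order above $1/2$, then $C_n$ may be replaced by $C$ throughout.*

For $1/5<\theta<2/5$ the two selectors thus share a limit law, but GCV approaches it faster. The proof shows why: GCV adjusts its penalty to the realized volatility, while Mallows' criterion uses the expected volatility.

## 4. Proofs

By rescaling we take $\sigma=1$. The symbol cst stands for positive constants that do not depend on $n$. We write $X\prec X'$ if $\mathbb P(|X|>n^\varepsilon X')=O(n^{-c})$ for all $\varepsilon,c>0$. For a family of variables, the exceptional event is common to all its members. Recall that $h_n\asymp\delta^2$, $(nh_n)^{-1}\asymp\delta^8$ and $n^{-1}\asymp\delta^{10}$.

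Throughout, $h=h_ne^t$ with $t$ in a bounded interval. Derivatives of highest order in $t$ are taken in $\mathbb L^2$. Put
$$\beta_t=\sqrt n\,\delta\,(K_h*r-r),\qquad M(t)=n\delta^2\bar T_n(h)=\int u\beta_t^2+e^{-t},\qquad m_j=M^{(j)}(0),$$
$$\mathcal T(t)=n\delta^2T_n(h),\qquad \mathcal C(t)=n\delta^2\Big(\mathrm{CL}(h)-\frac1n\sum_iu(x_i)\epsilon_i^2\Big).$$

### 4.1. Preliminary lemmas

Let $\bar u(y,y')=(u(y)+u(y'))/2$. For even $g$ supported in $[-1,1]$, let
$$a_h[g](y,y')=\int u(x)g_h(x-y)g_h(x-y')dx.$$
If $g,Dg,\dots,D^jg$ are bounded, the Lipschitz property of $u$ gives
$$\big|\partial_t^j\{a_h[g](y,y')-\bar u(y,y')(g*g)_h(y-y')\}\big|\le cst\ \mathbb I_{|y-y'|\le2h}. \tag{10}$$

**Lemma 4.1.** *We have $h_n/h_n^*\to1$, $(m_2,m_3,m_4)\to(5,15,65)$ and $C_n\to C$. For large $n$,*
$$M'(0)=0,\qquad M''\ge cst,\qquad |M^{(4)}(t)-m_4|\le cst\,(|t|+h_n).$$
*If $r''$ is Hölder of order $\alpha\le1$, then $C_n-C=O(h_n^{2\alpha})$.*

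*Proof.* Let $\Lambda(s)=\int_{|s|}^\infty(s'-|s|)K(s')ds'$. Taylor's formula gives $K_h*r-r=h^2\Lambda_h*r''$, and hence
$$\partial_t^j(K_h*r-r)=h^2\big((2+D)^j\Lambda\big)_h*r''. \tag{11}$$
Away from $0$ we have $\Lambda''=K$. So for $j\le4$ the function $(2+D)^j\Lambda$ is even, bounded and compactly supported, with integral $2^{j-1}\int s^2K$. It follows that $\bar T_n(h_n^*e^t)/(Ah_n^{*4})$ converges to $e^{4t}/4+e^{-t}$, with four derivatives, uniformly on compact sets. Together with (1) and (11), this proves the three limits and the claims on $M'$ and $M''$.

Next, $\int u\beta_t^2=n\delta^2h^4\iint r''(y)r''(y')a_h[\Lambda](y,y')\,dy\,dy'$. By (10), replacing $a_h[\Lambda]$ with $\bar u\,(\Lambda*\Lambda)_h$ changes the first four derivatives by $O(h_n)$. The new expression has five bounded derivatives. Indeed, $(\Lambda*\Lambda)^{(4)}=K*K-2K$ away from $0$, so $D^5(\Lambda*\Lambda)$ is bounded. This gives the bound on $M^{(4)}$.

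Finally let $f=r''$ be $\alpha$-Hölder, let $w$ be $u$ or $u^2$, and let $g$ be one of the functions $(2+D)^j\Lambda$. Then $g_h*f-f\int g=O(h^\alpha)$. Since $g$ is even,
$$\int wf\Big(g_h*f-f\!\int\! g\Big)=-\frac12\iint g(s)\,[(wf)(y+hs)-(wf)(y)]\,[f(y+hs)-f(y)]\,dy\,ds=O(h^{2\alpha}).$$
So the integral of $w$ times a product of two functions $g_h*f$ converges at the rate $h^{2\alpha}$. The same rate follows for $h_n/h_n^*$ and then for $C_n$. □

Let $I_1$ and $I_2$ be the single and double Wiener-Itô integrals of a Brownian motion $W$. For $X=I_1(f)+I_2(a)$ with $a$ symmetric, define
$$\|X\|_*=\|f\|_2+\|a\|_2+\delta^{-1}\|a\|_{op}.$$
Diagonalizing the operator $a$ gives $X=\sum_i(f_iN_i+\lambda_i(N_i^2-1))$, with i.i.d. standard normal $N_i$. Hence
$$\mathrm{cum}_j(X)=2^{j-1}(j-1)!\,tr(a^j)+2^{j-3}j!\,\langle f,a^{j-2}f\rangle,\qquad j\ge2. \tag{12}$$
In particular, $|\mathrm{cum}_j(X)|\le2^jj!\,\delta^{j-2}\|X\|_*^j$, and $\|X\|_p\le cst\,\|X\|_*$ for each $p$.

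**Lemma 4.2.** *Let $X$ be a vector of fixed dimension whose components have bounded norms $\|\cdot\|_*$. Suppose that the covariance matrix of their $I_2$ parts has eigenvalues bounded away from zero. Then $X$ has a continuous density, which is uniformly within $O(\delta^3)$ of the function with Fourier transform*
$$e^{-b_2/2}\big(1-ib_3/6+b_4/24-b_3^2/72\big),\qquad b_j=\mathrm{cum}_j\langle s,X\rangle .$$

*Proof.* The eigenvalues attached to $\langle s,X\rangle$ satisfy $\sum\lambda_i^2\ge cst|s|^2$ and $\max\lambda_i^2\le cst\,\delta^2|s|^2$. By concavity of the logarithm,
$$|\mathbb Ee^{i\langle s,X\rangle}|\le\prod_i(1+4\lambda_i^2)^{-1/4}\le(1+cst\,\delta^2|s|^2)^{-cst/\delta^2}. \tag{13}$$
The integral of this bound over $|s|>\delta^{-1/4}$ is smaller than any power of $\delta$. For $|s|\le\delta^{-1/4}$, the cumulant series and (12) give the stated approximation with error $O(\delta^3e^{-cst|s|^2})$. Fourier inversion completes the proof. □

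### 4.2. The Gaussian model

Put $Q[g]=\delta I_2\big(\bar u(y,y')g_{h_n}(y-y')\big)$. The Gaussian counterparts of the fluctuations of $\mathcal T$ and $\mathcal C$ are $\delta\xi$ and $\delta\zeta$, where
$$\xi(t)=2I_1(K_h*(u\beta_t))+\delta I_2(a_h[K]),\qquad \zeta(t)=\xi(t)-2I_1(u\beta_t)-2Q[K_{e^t}].$$
Split $\xi=\xi^\sharp+\xi^\flat$, with $\xi^\sharp(t)=2I_1(u\,(K_h*\beta_t))+Q[(K*K)_{e^t}]$. Define
$$(V_1,\dots,V_5)=\big(\xi'(0),\ \xi''(0),\ \xi^{\sharp\prime\prime\prime}(0),\ \zeta'(0),\ \zeta''(0)\big).$$
Let $V_6$ be the combination of $V_1,\dots,V_4$ specified by (3). It replaces $\zeta'''(0)$, which need not exist. Put
$$\Theta(t)=\zeta'(t)-V_4-tV_5-t^2V_6/2 .$$

**Lemma 4.3.** *The processes $\xi$ and $\zeta$ have $\mathcal C^1$ versions, with the following properties.*

*(P1) The norms $\|V_i\|_*$ are bounded, and $(V_1,\dots,V_5)$ satisfies the hypotheses of Lemma 4.2. For $j=2,3,4$, $\ \delta^{2-j}\mathrm{cum}(V_{i_1},\dots,V_{i_j})\to\Gamma_{i_1\dots i_j}$.*

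*(P2) We have $|\xi'(t)|+|\zeta'(t)|\prec1$ and $|\zeta'(t)-\zeta'(t')|\prec|t-t'|^{9/10}$. For any nonrandom $\tau\in[\delta,1]$,*
$$\sup_{|t|\le\tau}|\xi'(t)-V_1-tV_2-t^2V_3/2|\prec\tau^3.$$

*(P3) Uniformly in $|t|\le\delta^{1/2}$, we have $\|\Theta(t)\|_*=o(|t|)$ and $\mathrm{Cov}(\Theta(t),V_i)=o(t^2+\delta^2)$ for $1\le i\le4$.*

*Proof.* Let $a$ vanish outside a band $|y-y'|\le cst\,h_n$, and let $g$ be supported in a fixed compact set. Schur's test gives
$$\|I_1(f)+\delta I_2(a)\|_*\le cst\,(\|f\|_\infty+h_n\|a\|_\infty),\qquad \|Q[g]\|_*\le cst\,\|g\|_2 . \tag{14}$$
The functions $K*K$ and $K*\Lambda$ have four bounded derivatives. By (10), (11), (14) and the Lipschitz property of $u$,
$$\|\xi^{\sharp(j)}\|_*=O(1)\ \ (j\le4),\qquad \|\xi^{\flat(j)}\|_*=O(h_n),\quad \|\zeta^{(j)}\|_*=O(1)\ \ (j\le2).$$
In particular, $\|\xi''(t)-V_2-tV_3\|_p\le cst\,(t^2+h_n)$ for every $p$. Integration in $t$ and Markov's inequality give the $\mathcal C^1$ versions and (P2). For the Hölder bound, we use
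$$|\zeta'(t)-\zeta'(t')|\le|t-t'|^{9/10}\Big(\int|\zeta''|^{10}\Big)^{1/10}.$$

*Proof of (P1).* For $i\le5$, the $I_2$ part of $V_i$ is $Q[g_i]$, up to $O(h_n)$ in $\|\cdot\|_*$. By (11), its $I_1$ kernel converges uniformly to $l_if_0$, where $f_0=\pm ur''(\int ur''^2)^{-1/2}$ and $\|f_0\|_2^2=\rho$.

Since $\int g_i=0$, the operator with kernel $\bar u\,(g_i)_{h_n}$ maps $f_0$ to a function that tends uniformly to zero. So the second term of (12) is $o(\delta^{j-2})$ for $j\ge3$. For the kernel $a$ of $Q[g]$, a change of variables gives
$$tr(a^j)=\delta^jh_n^{-1}\big(u_j\,g^{*j}(0)+o(1)\big).$$
As $h_n=B\delta^2$, polarization yields the limits (2).

For nondegeneracy it suffices to show that $g_1,\dots,g_5$ are linearly independent. A linear relation has the form $P_1(D)(K*K)+P_2(D)K=0$, with polynomials $P_1,P_2$. Let $s_0$ be the right end of the support of $K$. By Titchmarsh's convolution theorem, that of $K*K$ is $2s_0$. On $(s_0,\infty)$, the function $K*K$ solves the linear differential equation $P_1(D)g=0$. It vanishes beyond $2s_0$ but not identically, so $P_1=0$. The same argument for $K$ on $(0,\infty)$ gives $P_2=0$. Hence the relation is trivial.

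*Proof of (P3).* We have
$$\zeta(t)=2I_1\big(u(K_h*\beta_t-\beta_t)\big)+Q[(K*K-2K)_{e^t}]+\xi^\flat(t).$$
The third derivative of the first term is $o(1)$, because $\int(K*\Lambda-\Lambda)=0$. Therefore, up to $o(t^2)+O(h_n|t|)$ in $\|\cdot\|_*$,
$$\zeta'(t)-V_4-tV_5=Q\Big[\int_0^t\big((g_5)_{e^{t'}}-g_5\big)dt'\Big]. \tag{15}$$
Dilation is continuous in $\mathbb L^2$, so $\|\Theta(t)\|_*=o(|t|)$. Moreover,
$$\mathrm{Cov}(Q[g],Q[\tilde g])=\frac2B\int g\,\tilde g\,c_n,\qquad c_n(s)=\int\bar u(y,y+h_ns)^2dy=u_2+O(h_n^2). \tag{16}$$
The last equality follows from $\bar u^2=\frac12(u(y)^2+u(y')^2)-\frac14(u(y)-u(y'))^2$.

For $i\le4$ the function $g_i$ is Lipschitz. By dominated convergence and (3), the covariance of the right side of (15) with $V_i$ is
$$\frac{2u_2}B\int_0^t\!\!\int g_5(s)\big(g_i(e^{t'}s)-g_i(s)\big)ds\,dt'+O(h_n|t|)=\frac{t^2}2\Gamma_{6i}+o(t^2+\delta^2).$$
The main term cancels against the covariance of $t^2V_6/2$ with $V_i$. □

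### 4.3. From a Gaussian approximation to the expansion

In this subsection $f_z$, $\tilde f_z$ and (4) are formed with $(m_2,m_3,m_4)$ in place of $(5,15,65)$. We write $F_n,R_{1,n},R_{2,n},S_n$ for the resulting objects. Their Taylor coefficients converge to those of Section 3. The shifts $\mu_T,\mu_C$ below are needed only for Theorem 3.2.

**Proposition 4.1.** *Let $\xi,\zeta,V$ be of the form $I_1+I_2$ and have the properties listed in Lemma 4.3. Suppose that the $t$-derivative of the criterion defining $\hat h$ is a positive multiple of $\mathcal D(t)$. Suppose also that, for some $\eta\in(0,1/2]$ and nonrandom $\mu_T,\mu_C=O(\delta^\eta)$, with probability $1-o(\delta^2)$ and uniformly in $t$,*
$$\mathcal T'=M'+\delta(\xi'-\mu_Te^{-t})+O(\delta^{3+\eta}),\qquad \mathcal D=M'+\delta(\zeta'-\mu_Ce^{-t})+O(\delta^{3+\eta}). \tag{17}$$
*Put $\mu=(-\mu_T,\mu_T,-\mu_T,-\mu_C,\mu_C,-\mu_C)^t$ and*
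$$\mu_*=\mu_C-\mu_T+\delta\mu^tS_n\mu,\qquad V_*=V_1-V_4+2\delta\mu^tS_nV,\qquad v_*=\mathrm{Var}\,V_* .$$
*Then, uniformly in $y\ge0$,*
$$\mathbb P(2m_2\mathcal E_n\le y^2)=\Psi_n\Big(\frac{y-\mu_*}{\sqrt{v_*}}\Big)-\Psi_n\Big(\frac{-y-\mu_*}{\sqrt{v_*}}\Big)+o(\delta^2). \tag{18}$$
*Here $\Psi_n=\Phi-\varphi\,(\delta\pi_n+\delta^2\Pi)$, and $\pi_n$ is an even polynomial of degree at most two that converges to $\pi(x)=\kappa_1+\kappa_3(x^2-1)/6$.*

*Proof.* Let $\ell=\delta^{-\eta/20}$, $\tau=\delta\ell^3$ and $z=\delta(V+\mu)$. With probability $1-o(\delta^2)$, relation (17) holds, $|V|\le\ell$, and the bounds in (P2) hold with the factor $\ell$. All pathwise statements below refer to this event.

**Reduction to a signed root.** Let $\hat t_n$ and $\hat t$ correspond to $\hat h_n$ and $\hat h$. By Lemma 4.1 and (17), $\mathcal T'$ and $\mathcal D$ have the sign of $t$ when $|t|>cst\,\delta\ell$. So $\hat t_n$ and $\hat t$ are $O(\delta\ell)$, and $\mathcal T'(\hat t_n)=\mathcal D(\hat t)=0$.

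On $[-\tau,\tau]$ we have $\mathcal T'=f_z'+O(\delta^{3+\eta})$ and $f_z''=5+o(1)$. Hence $\hat t_n=t_z+O(\delta^{3+\eta})$, and
$$\delta^2\mathcal E_n=f_z(\hat t)-f_z(t_z)+O\big(\delta^{3+\eta}|\hat t-t_z|+\delta^{6+2\eta}\big).$$
Define
$$\mathcal R(t)=\delta^{-1}\mathrm{sign}(t-t_z)\sqrt{2m_2(f_z(t)-f_z(t_z))}.$$
This function depends on $V$ only through $w=(V_1,V_2,V_3)$, and $\delta\mathcal R'=5+o(1)$. Since $f_z(t)-f_z(t_z)\asymp(t-t_z)^2$, we obtain
$$\sqrt{2m_2\mathcal E_n}=|\mathcal R(\hat t)|+O(\delta^{2+\eta}). \tag{19}$$

As $\mathcal R(\hat t)=O(\ell)$, it suffices to study $\mathbb P(\mathcal R(\hat t)\le x)$ for $|x|\le\ell^2$. Let $\vartheta_x=\vartheta_x(w)=\mathcal R^{-1}(x)$, which lies in $[-\tau,\tau]$. Put
$$\chi=\tilde f_z'+\delta\Theta=\chi_0+\delta\zeta'.$$
Here $\chi_0$ is a nonrandom cubic, with $\chi_0(0)=o(\delta)$ and $\chi_0'=5+o(1)$ on $[-\tau,\tau]$. By (17), $\chi(\hat t)=O(\delta^{3+\eta})$. By the Hölder bound in (P2), $\chi(t)-\chi(t')\ge t-t'$ whenever $t-t'\ge\delta^4$. With $\varepsilon=\delta^{2+\eta/2}$, it follows that
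$$\chi(\vartheta_{x-\varepsilon})\ge0\ \Longrightarrow\ \mathcal R(\hat t)\le x\ \Longrightarrow\ \chi(\vartheta_{x+\varepsilon})\ge0 . \tag{20}$$

**Removal of $\Theta$.** For nonrandom $|t|\le\tau$, let $p_t$ and $\tilde p_t$ be the densities of $(w,\zeta'(t))$ and $(w,\zeta'(t)-\Theta(t))$. By (P1) and (P3), the covariance matrices of these vectors differ by $o(t^2+\delta^2)$. Their third cumulants differ by $o(\delta|t|)$, and their fourth cumulants by $o(\delta^2)$. Lemma 4.2 gives
$$|p_t(w,y)-\tilde p_t(w,y)|\le o(t^2+\delta^2)\,e^{-cst(|w|^2+y^2)}+O(\delta^3). \tag{21}$$

By (13), $p_t(w,y)$ is jointly continuous in $(t,w,y)$. Take a regular conditional law of the continuous process $\zeta'$ given $w$. For almost every $w$, the conditional density of $\zeta'(t)$ is $p_t(w,\cdot)$ divided by the density of $w$. This holds first for all rational $t$, and then for all $t$ by continuity. Therefore, for Borel sets $E\subset\{|w|\le\ell\}\times\mathbb R$,
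$$\mathbb P\big((w,\zeta'(\vartheta_x))\in E\big)=\int_Ep_{\vartheta_x(w)}(w,y)\,dw\,dy .$$
The same formula holds for $\zeta'-\Theta$ and $\tilde p$.

For $x\le0$ take $E=\{|w|\le\ell,\ |y|\le2\ell,\ \chi_0(\vartheta_x)+\delta y\ge0\}$. On this set,
$$-cst\,\delta(1+|y|)\le\vartheta_x\le t_z\le cst\,\delta(1+|w|).$$
So the integral of (21) over $E$ is $o(\delta^2)+O(\delta^3\ell^4)=o(\delta^2)$. For $x>0$, argue in the same way with the inequality $\chi_0(\vartheta_x)+\delta y<0$. Thus, uniformly in $x$,
$$\mathbb P(\chi(\vartheta_x)\ge0)=\mathbb P(\tilde f_z'(\vartheta_x)\ge0)+o(\delta^2)=\mathbb P(\delta^{-1}F_n(z)\le x)+o(\delta^2). \tag{22}$$
The last step uses the convexity of $\tilde f_z$ on $[-\tau,\tau]$ and the identity $\mathcal R(\tilde t_z)=\delta^{-1}F_n(z)$.

**Expansion of the smooth statistic.** By Taylor's formula,
$$\delta^{-1}F_n(z)=\mu_*+R_*+O(\delta^{2+\eta/2}),\qquad R_*=V_*+\delta R_{1,n}(V)+\delta^2R_{2,n}(V). \tag{23}$$
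We now follow the argument of Bhattacharya and Ghosh (1978). Lemma 4.2 applies to $(V_*,V_2,\dots,V_5)$. On a ball of radius $cst\,\ell$, replacing the coordinate $V_*$ by $R_*$ is a diffeomorphism close to the identity. Expand its inverse, its Jacobian and the approximate density to order $\delta^2$, and integrate out the other four coordinates. The total error is $O(\delta^3\ell^5)$. So the law of $R_*/\sqrt{v_*}$ is within $o(\delta^2)$, in total variation, of $\varphi$ times a polynomial of bounded degree.

Such a polynomial is determined, up to $o(\delta^2)$, by the characteristic function on a bounded interval. For bounded $s$,
$$\mathbb Ee^{isR_*}=\mathbb E\Big[e^{isV_*}\Big(1+is\delta R_{1,n}+is\delta^2R_{2,n}-\frac{s^2\delta^2}2R_{1,n}^2\Big)\Big]+O(\delta^3).$$
In the next three displays, $S$ and $R_j$ denote $S_n$ and $R_{j,n}$. Likewise $\Gamma,d,d'$ denote the normalized cumulants at sample size $n$, with index $0$ standing for $V_*$.

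Let $\mathbb E_s$ be expectation with the complex weight $e^{isV_*}/\mathbb Ee^{isV_*}$. Differentiating the cumulant series shows that, under $\mathbb E_s$, the vector $V$ has mean $isd+\delta(is)^2d'/2+O(\delta^2)$ and covariances $\Gamma_{ij}+is\delta\Gamma_{0ij}+O(\delta^2)$. Its higher cumulants are $O(\delta)$. Hence
$$\mathbb E_sR_1=tr(S\Gamma)+(is)^2R_1(d)+\delta\Big(is\sum_{i,j}S_{ij}\Gamma_{0ij}+(is)^3d^tSd'\Big)+O(\delta^2),$$
$$\mathrm{Var}_sR_1=2\,tr(S\Gamma S\Gamma)+4(is)^2d^tS\Gamma Sd+O(\delta),$$
$$\mathbb E_sR_2=is\,\mathbb E[d^t\nabla R_2(N)]+(is)^3R_2(d)+O(\delta).$$
Collecting terms, and using Gaussian integration by parts in the last line, we get
$$\log\mathbb Ee^{isR_*}=-\frac{v_*s^2}2+\delta\Big(k_{1,n}is+k_{3,n}\frac{(is)^3}6\Big)+\delta^2\Big(k_{2,n}\frac{(is)^2}2+k_{4,n}\frac{(is)^4}{24}\Big)+O(\delta^3),$$
where $k_{j,n}$ converges to the number $k_j$ of (6). Therefore $\mathbb P(R_*\le x\sqrt{v_*})=\Psi_n(x)+o(\delta^2)$, uniformly in $x$.

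Since $\Psi_n'$ is bounded, the shifts in (19), (20) and (23) change probabilities by $o(\delta^2)$. Together with (22), this proves (18). □

### 4.4. Proof of Theorem 3.1

We need a uniform form of the exponential martingale inequality.

**Lemma 4.4.** *Let $N_b(y)=\int_0^yH_b\,dW$ for $y\le2$, where $H_b$ is predictable and $b$ ranges over a fixed compact box. Suppose that, for some $c$ and every $p$, the $\mathbb L^p$ norms of $\|H_b\|_{\mathbb L^2[0,2]}$ and of $\|H_b-H_{b'}\|_{\mathbb L^2[0,2]}/|b-b'|$ are $O(n^c)$. Then, simultaneously in $b$ and $y$,*
$$N_b(y)\prec\langle N_b\rangle_y^{1/2}+n^{-1}.$$

*Proof.* For fixed $b$, apply the bound $\mathbb P(\exists y:|N_b(y)|\ge x,\ \langle N_b\rangle_y\le s)\le2e^{-x^2/2s}$ to the $O(\log n)$ dyadic values of $s$ between $n^{-2}$ and $n^{2c+1}$. Larger values are excluded by Markov's inequality. Take a union bound over a grid of mesh $n^{-c'}$. For large $c'$, the Burkholder-Davis-Gundy inequality and Kolmogorov's criterion show that $N_b$ and $\langle N_b\rangle^{1/2}$ oscillate by $\prec n^{-2}$ between grid points. □

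We may assume that $1<\gamma<6/5$. Fix $\eta_0\in(0,1/2]$ with $2\eta_0<12-10\gamma$. We shall prove (17) with $\eta=\eta_0/2$ and $\mu_T=\mu_C=0$.

**Embedding.** We use the martingale Skorokhod embedding (Hall and Heyde (1980), Theorem A.1). It provides a Brownian motion $W^0$ and stopping times $0=\tau_0\le\dots\le\tau_{4n}$ such that we may take
$$\tilde\epsilon_i:=\epsilon_i/\sqrt n=W^0(\tau_i)-W^0(\tau_{i-1}).$$
Moreover, the variables $n(\tau_i-\tau_{i-1})-\epsilon_i^2$ are martingale differences with second moments at most $cst\,\mathbb E\epsilon_i^4$.

Put $e_i=\tau_i-i/n$. By (V), $\mathbb E(e_i-e_j)^2\le cst\,|i-j|^\gamma/n^2$. Since $\gamma>1$, dyadic chaining bounds the mean squared oscillation of $(e_i)$ over $k$ consecutive steps by $cst\,k^\gamma/n^2$.

Let $O_l$ be the oscillations over consecutive blocks of $\lceil nh_n\rceil$ steps. Consider the event
$$\mathcal G=\Big\{\max_i|e_i|\le\delta^{3+\eta_0},\quad \sum_lO_l^2\le h_n\delta^{4+2\eta_0}\Big\}.$$
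By Markov's inequality,
$$\mathbb P(\mathcal G^c)\le cst\,\big(\delta^{14-10\gamma-2\eta_0}+\delta^{12-8\gamma-2\eta_0}\big)=o(\delta^2).$$

**Correction of the clock.** Let $\iota(s)=i/n$ on $(\tau_{i-1},\tau_i]$, and $\iota(s)=4$ after $\tau_{4n}$. Define the adapted function $\phi$ by
$$\phi(0)=0,\qquad \phi'=1+\big[(\iota-\phi)/h_n\big],$$
where the brackets denote truncation to $[-1/2,1/2]$. By Lévy's theorem, the relation $W(\phi(s))=\int_0^s\sqrt{\phi'}\,dW^0$ defines a Brownian motion $W$ in the time-changed filtration. The processes $\jmath=\iota\circ\phi^{-1}$ and $\lambda=(\phi'\circ\phi^{-1})^{-1/2}$ are bounded and predictable, and
$$\tilde\epsilon_i=\int\mathbb I_{\jmath=x_i}\,\lambda\,dW,\qquad \int\mathbb I_{\jmath=x_i}\,\lambda^2dy=\tau_i-\tau_{i-1}. \tag{24}$$

Let $\psi(s)=\iota(s)-s$ for $s>0$, and $\psi(s)=0$ otherwise. On $(\tau_{i-1},\tau_i]$ we have $-e_i\le\psi\le-e_{i-1}+1/n$. So on $\mathcal G$, $\psi=o(h_n)$ uniformly on $[0,3]$. The untruncated equation has the solution
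$$\iota(s)-\phi(s)=\int_0^\infty e^{-b}\big(\psi(s)-\psi(s-bh_n)\big)db. \tag{25}$$
This is $o(h_n)$. Hence, on $\mathcal G$, the truncation is inactive and (25) holds for $s\le3$.

For $b\le1$, the indices in use at times $s$ and $s-bh_n$ lie within a bounded number of blocks of the index $\lfloor ns\rfloor$. Therefore
$$\int_0^3\big(\psi(s)-\psi(s-bh_n)\big)^2ds\le cst\,(1+b)^2\Big(h_n\sum_lO_l^2+n^{-2}\Big).$$
The triangle inequality extends this bound to all $b>0$. Put $\varpi(y)=|\jmath(y)-y|/h_n$. By (25), on $\mathcal G$ we have $\phi(\tau_n)<2<\phi(3)$ and, on $[0,2]$,
$$\sup\varpi=o(1),\qquad|\lambda-1|\le cst\,\varpi,\qquad\|\varpi\|_2\le cst\,\delta^{2+\eta_0}. \tag{26}$$

**Comparison of the quadratic forms.** Let $\mathcal X$ be one of $\mathcal T,\mathcal T',\mathcal C,\mathcal C'$. Let $I_1(f)+\delta I_2(a)$ be the corresponding one of $\xi,\xi',\zeta,\zeta'$. Expanding the squares gives
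$$\mathcal X=\mathbb E\mathcal X+\delta\sum_if^n(x_i)\tilde\epsilon_i+\delta^2\Big(\sum_{i,j}a^n(x_i,x_j)\tilde\epsilon_i\tilde\epsilon_j-\frac1n\sum_ia^n(x_i,x_i)\Big). \tag{27}$$
Here $f^n$ and $a^n$ are obtained from $f$ and $a$ by replacing integrals with Riemann sums. All these functions vanish near the boundary, and we extend them by zero.

Because $K$ and $DK$ are Lipschitz, the Riemann error in $\beta_t$ and $\partial_t\beta_t$ is $O(\sqrt n\,\delta/(nh_n))=O(\delta^4)$. We thus have the following facts.

- $\mathbb E\mathcal X$ equals $M$ or $M'$, up to $O(\delta^4)$.
- At the design points, $f^n=f+O(\delta^4)$ and $a^n=a+O(\delta^8/h_n)$.
- The functions $f$ and $h_na$ are bounded, with Lipschitz constants $O(1/h_n)$.
- Both $a$ and $a^n$ vanish outside a band $|y-y'|\le cst\,h_n$.
- All four functions are Lipschitz in $t$, with constants polynomial in $n$.

Define
$$E_1(y)=\lambda(y)f^n(\jmath(y))-f(y),\qquad E_2(y,y')=\lambda(y)\lambda(y')a^n(\jmath(y),\jmath(y'))-a(y,y').$$
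On $\mathcal G$,
$$|E_1|\le cst\,(\varpi+\delta^4),\qquad |E_2(y,y')|\le\frac{cst}{h_n}\big(\varpi(y)+\varpi(y')+\delta^8\big)\mathbb I_{|y-y'|\le cst\,h_n}.$$
So by (26), $\|E_1\|_2+\delta\|E_2\|_2\le cst\,\delta^{2+\eta_0}$, uniformly in $t$.

By (24) and Itô's formula, on $\mathcal G$,
$$\sum_if^n(x_i)\tilde\epsilon_i-I_1(f)=\int_0^2E_1\,dW,$$
$$\sum_{i,j}a^n(x_i,x_j)\tilde\epsilon_i\tilde\epsilon_j-\frac1n\sum_ia^n(x_i,x_i)-I_2(a)=2\int_0^2H\,dW+\sum_ia^n(x_i,x_i)(e_i-e_{i-1}).$$
Here $H(y)$ is the value at $(b,x_i,x)=(\lambda(y),\jmath(y),y)$ of the random field
$$\int_0^y\big(b\,\lambda(y')a^n(x_i,\jmath(y'))-a(x,y')\big)dW(y').$$

Apply Lemma 4.4 to this field, with parameters $(b,x,t)$ and a union bound over $i$. It gives $H(y)\prec\|E_2(y,\cdot)\|_2+n^{-1}$. The process $H$ is predictable. It satisfies the polynomial bounds of Lemma 4.4, as one sees by summing over the possible values of $\jmath(y)$. A second application, with parameter $t$, gives
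$$\int_0^2H\,dW\prec\|E_2\|_2+n^{-1},\qquad \int_0^2E_1\,dW\prec\|E_1\|_2+n^{-1}.$$

The sequence $h_na^n(x_i,x_i)$ is a discrete convolution of $u$ with weights of bounded total mass. Its total variation is therefore bounded. By summation by parts, on $\mathcal G$,
$$\delta\,\Big|\sum_ia^n(x_i,x_i)(e_i-e_{i-1})\Big|\le cst\,\delta h_n^{-1}\max_i|e_i|\le cst\,\delta^{2+\eta_0}.$$

Inserting these bounds in (27) shows that, with probability $1-o(\delta^2)$, the differences $\mathcal T-M-\delta\xi$ and $\mathcal C-M-\delta\zeta$ and their first derivatives are uniformly $O(\delta^{3+\eta})$. This is (17) for $\hat h_M$, with $\mathcal D=\mathcal C'$.

**The GCV criterion.** Put $\nu=K(0)/(nh)$ and $N_n=n^{-1}\sum_iu(x_i)(\epsilon_i^2-1)$. With probability $1-o(\delta^2)$, $\mathcal C$ is bounded, and then $\mathrm{RSS}=n^{-1}tr(U)+N_n+O(\delta^8)$. Also $\partial_t\nu=-\nu$ and $\Xi_{\rm X}'(\nu)/\Xi_{\rm X}(\nu)=2+O(\nu)$. So, when $|N_n|\le1$,
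$$\mathcal D:=\frac{n\delta^2\,\partial_tG_{\rm X}}{\Xi_{\rm X}(\nu)}=\mathcal C'-\frac{2K(0)}Be^{-t}N_n+O(\delta^8). \tag{28}$$
By (V) and summation by parts, $\mathbb EN_n^2=O(n^{\gamma-2})$. Hence $|N_n|\le\delta^{3+\eta_0}$ with probability $1-o(\delta^2)$, and (17) holds for $\hat h_G$ too.

**Conclusion.** Apply Proposition 4.1 with $\mu=0$. We have $V_1-V_4=2I_1(u\,\partial_t\beta_0)-2Q[J]$. By (16) and (1),
$$v_*=4\int u^2(\partial_t\beta_0)^2+q+O(h_n^2)=2m_2C_n+O(h_n^2). \tag{29}$$
Take $y=x\sqrt{2m_2C_n}$ in (18). Since $\pi_n$ is even and $\Pi$ is odd, we obtain (7). The statements about $C_n$ and $C$ follow from Lemma 4.1. □

### 4.5. Proof of Corollary 3.1

The limit follows from Theorem 3.1. It is positive when $k_3\ne0$, since $\Pi$ then has degree five.

To compute $k_3$, put
$$\alpha_1=\frac{(K*J*J)(0)}{\int J^2},\qquad\alpha_2=\frac{(J*J*J)(0)}{\int J^2}.$$
The operator $D$ obeys the Leibniz rule for convolution. Hence
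$$g_1-g_4=-2J,\quad g_1=-2K*J,\quad g_2=2J*J-2K*DJ,\quad g_2-g_5=-2DJ.$$
Apply the identity $(Dg)(0)=-g(0)$ to $J*J$ and to $K*J*J$. Then (2) gives
$$d_1=4\rho+\alpha_1q,\quad d_4=-(1-\alpha_1)q,\quad d_2=8\rho-\tfrac12(\alpha_1+\alpha_2)q,\quad d_2-d_5=8\rho-\tfrac12q,$$
and $\Gamma_{000}=-8\alpha_2q\,u_3/u_2$. By (5) and (6),
$$k_3=-8\alpha_2q\frac{u_3}{u_2}-\frac35\Big[16\rho^2-(4-2\alpha_1+2\alpha_2)\rho q+\Big(3-\frac{9\alpha_1+\alpha_2}2\Big)q^2\Big].$$
This is a polynomial of degree two in $\rho$, so it has at most two zeros.

For the biweight kernel and $0\le s\le2$,
$$(J*J)(s)=\tfrac5{3584}\big(512-5760s^2+6720s^3-2016s^5+360s^7-25s^9\big).$$
Also $\int|s|^jK=15/((j+1)(j+3)(j+5))$ and $\int|s|^jJ=-j\int|s|^jK$. These give $\alpha_1=17533/57344$ and $\alpha_2=39015/57344$. The square bracket is then at least $16\rho^2-4.75\rho q+1.28q^2$, which is positive. Hence $k_3<0$. □

### 4.6. Proof of Corollary 3.2

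In case 1, the errors are martingale differences for the filtration generated by the whole volatility sequence and $Z_1,\dots,Z_i$. For $k\geq1$ we have $\mathrm{Cov}(\epsilon_0^2,\epsilon_k^2)=\mathrm{Cov}(\sigma_0^2,\sigma_k^2)$. We may take $\theta<1$, and then (V) holds with $\gamma=2-\theta$.

In case 2, the autocovariances of $(\epsilon_i^2)$ decay geometrically (Bollerslev (1986)). So (V) holds with $\gamma=1$. □

### 4.7. Proof of Theorem 3.2

We apply Proposition 4.1 conditionally on the volatility and then average.

Write $Z_i=\sqrt n\,(W(x_i)-W(x_{i-1}))$ and $\omega(y)=\sigma^2_{\lceil ny\rceil}$. Define $\xi$, $\zeta$, $V$ and $Q$ as in Section 4.2, with $\sqrt\omega\,dW$ in place of $dW$. The covariance formula in (16) then holds conditionally on $\omega$, with
$$c_n(s)=\int\bar u(y,y+h_ns)^2\,\omega(y)\,\omega(y+h_ns)\,dy.$$

**Typical volatility paths.** Let $P=\sum_ib_i\sigma_i^2+\sum_{i,j}b_{ij}\sigma_i^2\sigma_j^2$, and put $\bar b_i=|b_i|+\sum_j(|b_{ij}|+|b_{ji}|)$. The Gaussian Poincaré inequality in $\mathbb L^p$ (Pisier (1986)) states that, for $p\ge2$,
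$$\|P-\mathbb EP\|_p\le cst\,\Big\|\sum_{i,j}R_X(i-j)\,\partial_{X_i}P\,\partial_{X_j}P\Big\|_{p/2}^{1/2}.$$
We have $\|\partial_{X_i}P\|_p\le cst\,\bar b_i$. Suppose that $\bar b_i=O(1/k)$ on $O(k)$ consecutive indices and $\bar b_i=0$ elsewhere. Then
$$\|P-\mathbb EP\|_p=O(k^{-\theta/2})\quad\text{for every }p. \tag{30}$$

Fix $0<\eta<\min(1/2,5\theta-1)$ and put $\bar N=\int u\,(\omega-1)$. Let $\Omega_n$ be the set of paths with the following three properties.

(a) On every interval of length $h_n/\log n$, the average of $\omega$ is within $1/\log n$ of $1$, and the average of $\omega^2$ is at most a fixed constant.

(b) $|c_n(s)-\mathbb Ec_n(s)|\le1/\log n$ for all $|s|\le cst$.

(c) $\displaystyle|\bar N|+\frac1{h_n}\int_{|b|\le cst\,h_n}\Big|\int u'(y+b)(\omega(y)-1)dy\Big|db\le\delta^{1+\eta}$.

Then $\mathbb P(\Omega_n^c)=O(n^{-c})$ for every $c$. For (a) and (b), use (30) on a polynomially fine grid, and $\max_i\sigma_i\prec1$ between grid points. For (c), use (30), Minkowski's inequality and $n^{-\theta/2}\asymp\delta^{5\theta}$.

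**The conditional expansion.** Fix any sequence of paths $\omega\in\Omega_n$. We check the hypotheses of Proposition 4.1.

By (a), the bounds (14) remain true. For the operator norms, use Schur's test with weight $\sqrt\omega$. For the second bound in (14), use also the Cauchy-Schwarz inequality and the boundedness of $c_n$. So all the norm bounds in the proof of Lemma 4.3 hold, and so does (P2).

By (a), each cube of side $h_n/\log n$ has mass $1+o(1)$ times its volume under a product of the measures $\omega(y)dy$. The $g_i$ have bounded variation, so they are Riemann integrable. The traces and inner products in (12) therefore have the same limits as before. This proves (P1).

For the covariances in (P3), bounded variation gives
$$\int_{|s|\le b}\big|(g_5)_{e^t}-g_5\big|\,ds\le cst\ b\,|t|\qquad\text{for all }b>0.$$
By (b), $c_n$ is bounded and tends to $u_2$ uniformly on $b\le|s|\le cst$, for each $b>0$. So replacing $c_n$ by $u_2$ changes the covariance of (15) with $V_i$ by $o(t^2)$. This proves (P3).

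It remains to check (17). We use (27), now with $\tilde\epsilon_i=\int_{x_{i-1}}^{x_i}\sqrt\omega\,dW$. By the Riemann sum bounds listed there and Lemma 4.4, up to an error $\prec\delta^4$,
$$\mathcal X=(M\text{ or }M')+\delta\big(I_1(f)+\delta I_2(a)\big)+\delta^2\int a(y,y)(\omega(y)-1)dy.$$
For $\mathcal T$, the diagonal is $a(y,y)=h^{-1}\int K^2(s)u(y+hs)ds$. For $\mathcal C$, one subtracts $2K(0)u(y)/h$. By (c), replacing $u(y+hs)$ with $u(y)$ changes the last term and its $t$-derivative by $O(\delta^{3+\eta})$. So (17) holds for $\hat h_M$, with
$$\mu_T=\frac{\bar N}{u_1\delta},\qquad \mu_C=\mu_T-\frac{2K(0)\bar N}{B\delta}. \tag{31}$$
Conditionally on $\omega$, we have $N_n-\bar N\prec n^{-1/2}$. Hence (28) shows that (17) holds for $\hat h_G$ with $\mu_C=\mu_T$.

Thus (18) holds conditionally. As the sequence of paths was arbitrary, the remainder in (18) and the convergence of $\pi_n$ are uniform over $\Omega_n$.

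**Averaging.** Put $v_n=2m_2C_n$ and $\Delta_*=v_*-v_n$. Both $\mu_*$ and $\Delta_*$ tend to zero uniformly on $\Omega_n$. Take $y=x\sqrt{v_n}$ in (18) and apply Taylor's formula. Uniformly in $x$,
$$\begin{aligned}\mathbb P(\mathcal E_n\le C_nx^2\mid\omega)={}&2\Phi(x)-1-2\delta^2\varphi(x)\Pi(x)-x\varphi(x)\frac{\mu_*^2+\Delta_*}{v_n}\\&+\frac{2\delta\mu_*}{\sqrt v}(\varphi\pi)'(x)+o(\delta^2+\mu_*^2)+O(\Delta_*^2).\end{aligned} \tag{32}$$
All moments of $\mu_*$ and $v_*$ are bounded, so $\Omega_n^c$ can be ignored when we take expectations.

We have $\mathbb E\mu=0$ and, by (30), $\|\mu\|_p=O(n^{-\theta/2}/\delta)=o(1)$. Moreover,
$$\mathbb E\bar N^2\sim c_0n^{-\theta}\iint u(y)u(y')|y-y'|^{-\theta}dy\,dy',$$
because $\mathrm{Cov}(\sigma_0^2,\sigma_k^2)=e^{R_X(k)}-1\sim c_0k^{-\theta}$. With (31), this gives for both selectors
$$\mathbb E\mu_*=o(\delta),\qquad\mathbb E\mu_*^2=\Delta-\Delta_G+o(\delta^2+\Delta). \tag{33}$$

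Let $\Gamma_\omega$ be the conditional covariance matrix of $V$. Put $d_\omega=\mathrm{Cov}(V,V_1-V_4\mid\omega)$ and $v_\omega=\mathrm{Var}(V_1-V_4\mid\omega)$. Then
$$\Delta_*=v_\omega-v_n+4\delta\mu^tS_nd_\omega+O(\delta^2|\mu|^2|\Gamma_\omega|).$$
The entries of $\Gamma_\omega$ satisfy (30) with $k=n$. As $\mu$ is centered, it follows that $\mathbb E(\delta\mu^tS_nd_\omega)=O(n^{-\theta})$. By the computation leading to (29), and by dominated convergence,
$$\mathbb Ev_\omega-v_n=\frac8B\int J^2(s)\big(\mathbb Ec_n(s)-u_2\big)ds=\Delta_G(1+o(1))+O(h_n^2).$$
Since $n^{-\theta}=o(\Delta_G)$, we conclude that
$$\mathbb E\Delta_*=\Delta_G+o(\delta^2+\Delta_G),\qquad\mathbb E\Delta_*^2=o(\delta^2+\Delta_G). \tag{34}$$
Taking expectations in (32), and using (33) and (34), proves (9).

If $k_3\ne0$, the functions $\varphi\Pi$ and $x\varphi$ are linearly independent on $[0,\infty)$. The supremum of the absolute value of the correction in (9) then has exact order $\delta^2+\Delta$. Finally, $\Delta_G\asymp n^{-4\theta/5}$, and $\Delta_M\asymp n^{1/5-\theta}$ when $K(0)\ne0$. This gives the stated rates. Lemma 4.1 allows $C$ in place of $C_n$ under the Hölder condition. □

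## References

Barndorff-Nielsen, O. E. and Hall, P. (1988). On the level-error after Bartlett adjustment of the likelihood ratio statistic. *Biometrika* 75, 374-378.

Benhenni, K., Girard, D. A. and Louhichi, S. (2021) [BGL1]. On bandwidth selection problems in nonparametric trend estimation under martingale difference errors. arXiv:2003.10164.

Benhenni, K., Girard, D. A. and Louhichi, S. [BGL2]. On the excess of average squared error for data-driven bandwidths in nonparametric trend estimation.

Bhattacharya, R. N. and Ghosh, J. K. (1978). On the validity of the formal Edgeworth expansion. *Ann. Statist.* 6, 434-451.

Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. *J. Econometrics* 31, 307-327.

Breidt, F. J., Crato, N. and de Lima, P. (1998). The detection and estimation of long memory in stochastic volatility. *J. Econometrics* 83, 325-348.

Chiu, S.-T. (1990). On the asymptotic distributions of bandwidth estimates. *Ann. Statist.* 18, 1696-1711.

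Chu, C.-K. and Marron, J. S. (1991). Comparison of two bandwidth selectors with dependent errors. *Ann. Statist.* 19, 1906-1918.

Girard, D. A. (2010). Estimating the accuracy of (local) cross-validation via randomised GCV choices in kernel or smoothing spline regression. *J. Nonparametr. Stat.* 22, 41-64.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic Press, New York.

Hall, P., Lahiri, S. N. and Polzehl, J. (1995). On bandwidth choice in nonparametric regression with both short- and long-range dependent errors. *Ann. Statist.* 23, 1921-1936.

Hall, P. and Marron, J. S. (1987). Extent to which least-squares cross-validation minimises integrated square error in nonparametric density estimation. *Probab. Theory Related Fields* 74, 567-581.

Härdle, W., Hall, P. and Marron, J. S. (1988). How far are automatically chosen regression smoothing parameters from their optimum? *J. Amer. Statist. Assoc.* 83, 86-95.

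Imai, S. and Nishiyama, Y. (2022). Higher-order asymptotic properties of kernel density estimator with global plug-in and its accompanying pilot bandwidth. arXiv:2210.01411.

Mykland, P. A. (1995). Embedding and asymptotic expansions for martingales. *Probab. Theory Related Fields* 103, 475-492.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206, Springer, 167-241.

Skovgaard, I. M. (1981). Transformation of an Edgeworth expansion by a sequence of smooth functions. *Scand. J. Statist.* 8, 207-217.
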